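# When Can a Fair Classifier Abstain without Harm? Exact Feasibility without Access to Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin et al. determined how often a decision rule must abstain to satisfy Demographic Parity without raising any group's error rate. Their theorem lets the rule read the true label of each individual, which a deployed classifier cannot do. We remove this assumption. For every distribution and any number of groups, we give an explicit necessary and sufficient condition for feasibility, and the earlier theorem is its noiseless case. Using only the parameters of that theorem, we then find two sharp thresholds in closed form. Below the first, no distribution with a Bayes-optimal baseline is feasible. From the second on, every distribution is feasible. We also give exact criteria for Equal Opportunity, Equalized Odds, equal abstention rates, and rules that cannot see the protected attribute. In an example where the earlier condition asks for 5.6% abstention, a guarantee over all distributions takes 57.0%, or 90% without the protected attribute.

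## 1 Introduction

A classifier that passes some cases to a human can be made fairer without becoming less accurate. Human review is costly, so a designer needs to know in advance how many cases must be passed on.

Yin et al. [1] answered this question for an integer program on labeled data. Let group $z$ have qualification rate $\tau_z$, abstention budget $\delta_z$ and tolerated error rate $\theta_z$. Their main result [1, Thm. 4.1] states that Demographic Parity with tolerance $\varepsilon$ is feasible exactly when
$$(1-\theta_z)(1-\delta_z)\le 1+\varepsilon+\theta_{z'}-\tau_z+\tau_{z'}\qquad\text{for all } z,z'. \tag{1}$$
The inequality is automatic when $\tau_z\le\tau_{z'}$.

Their program chooses each decision knowing the label, and a network is then trained to imitate it. Condition (1) therefore does not say whether any function of the features meets the constraints. That problem is posed in [1, §3.1], but its feasibility is not analyzed there. We settle it, with four contributions:

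- **Exact Feasibility.** Theorem 4.2 replaces (1) by a criterion for all distributions and all parameter values.
- **Sharp Thresholds.** Theorem 4.4 uses the same parameters as (1). It gives a stronger necessary condition for Bayes-optimal baselines, and the weakest possible sufficient condition.
- **Other Constraints.** With labels, Equal Opportunity and Equalized Odds are always feasible [1, Thms. 4.3, 4.4]. Without labels they are not, and Theorems 4.5 and 4.6 say exactly when they are. Theorem 4.9 treats equal abstention rates.
- **No Protected Attribute.** Theorem 4.7 gives the sharp threshold for rules that see neither label nor group.

| Work | Decides without labels | Explicit no-harm feasibility criterion | Sharp thresholds over distributions |
|---|:-:|:-:|:-:|
| Feasibility theorem of [1] | | ✓ | |
| Constrained post-processing [2–4] | ✓ | | |
| This paper | ✓ | ✓ | ✓ |

### 1.1 Related Work

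**Fair Classification.** Hardt et al. [5] describe the rates each group can attain and then intersect these regions, and we follow the same plan. Benger and Ligett [6] recently carried it out for sufficiency, without abstention. Ustun et al. [7] study fairness without harm through decoupled classifiers.

**Abstaining Classifiers.** The optimality of abstaining on a band of scores goes back to Chow [8]; see [9, 10] for constrained versions. Kotte [11] studies feasibility under an abstention budget for a single risk constraint.

**Fair Abstention.** Canetti et al. [12] use random deferrals to equalize group statistics. Schreuder and Chzhen [2] find the optimal rule with prescribed abstention rates and parity among non-abstained cases, without a no-harm constraint. The frameworks [3, 4] derive optimal rules under general linear constraints, taking feasibility as given (see [4, Assumption 2.1]). We know of no earlier strengthening of (1).

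Our tools are classical: the conjugate formulas for integrated quantiles [13], Blackwell's comparison of experiments [14], and Helly's theorem.

## 2 Preliminaries and Overview

Let $(X,Z,Y)$ be the features, the group and a binary label. There are finitely many groups, at least two, each of positive probability. We write $\mathbb P_z$ and $\mathbb E_z$ for conditioning on $Z=z$, and set
$$R=\mathbb P(Y=1\mid X,Z),\qquad \tau_z=\mathbb E_zR\in(0,1).$$

A baseline prediction $\hat Y_b$, computed from $X$, has error rate $e_z$ in group $z$. It is *Bayes-optimal* if $e_z=\mathbb E_z\min(R,1-R)$ for all $z$. As in [1], a slack $\eta_z$ sets the tolerated error $\theta_z=(1+\eta_z)e_z\in[0,1]$. We take $\delta_z\in[0,1]$ and $\varepsilon\ge0$, and drop the index $z$ when the group is fixed.

A *rule* is a pair of measurable functions $u,v\ge0$ of $(X,Z)$ with $u+v\le1$. It accepts with probability $u$, denies with probability $v$, and otherwise abstains. This covers every combination of abstaining and flipping the baseline. A rule is *blind* if it depends on $X$ only.

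## 3 Method

### 3.1 Problem Formulation

Write $p_z=\mathbb E_zu$ and $q_z=\mathbb E_zv$, and call $p_z+q_z$ the *coverage*. A rule is *admissible* for $z$ if
$$p_z+q_z\ge1-\delta_z, \tag{Abstention Rate}$$
$$\mathbb E_z[u(1-R)+vR]\le\theta_z(p_z+q_z). \tag{No Harm}$$

The problem is *feasible* if some rule is admissible for every group and keeps the following quantities within $\varepsilon$ across all pairs of groups:

- **Demographic Parity (DP):** the acceptance rate $p_z$.
- **Equal Opportunity (EOp):** the true positive rate $\mathbb E_z[uR]/\tau_z$.
- **Equalized Odds (EOd):** both the true positive rate and the true negative rate $\mathbb E_z[v(1-R)]/(1-\tau_z)$.

These are the definitions of [1], in which abstained individuals stay in the denominators.

**Relation to the integer program.** Take the empirical distribution and append $Y$ to the features. Then $R\in\{0,1\}$, and we obtain the program of [1] with real-valued proportions. This is the version analyzed in the proof of (1), which ignores rounding to whole individuals.

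### 3.2 Two-Stage Procedure

**Stage I: Choosing Acceptance Rates.** For $s,t\in[0,1]$, define
$$\Phi_z(s,t)=s-\theta_z-\delta_z(s-\theta_z)_+-\mathbb E_z(s-R)_+-\mathbb E_z(R-t)_+,$$
$$L_z=\max\Big\{0,\ \sup_{s+t>1}\frac{\Phi_z(s,t)}{s+t-1}\Big\},\qquad U_z=\min\Big\{1,\ \inf_{s+t<1}\frac{\Phi_z(s,t)}{s+t-1}\Big\}. \tag{2}$$
Set $p_z=\max\{L_z,\min_{z'}U_{z'}\}$.

**Stage II: Abstaining on a Band.** Rank each group by $R$, breaking ties at random. For $p+q\le1$, the *band rule* $(p,q)$ accepts the top fraction $p$, denies the bottom fraction $q$, and abstains in between. In group $z$, use the band rule $(p_z,q_z)$, where $q_z$ is the point of $[(1-\delta_z-p_z)_+,\,1-p_z]$ nearest to $\mathbb P_z(R\le\theta_z)$.

Let $Q_z$ be the quantile function of $R$ in group $z$. The bottom and top fractions $m$ contain qualified mass, respectively,
$$G_z(m)=\int_0^mQ_z,\qquad H_z(m)=\tau_z-G_z(1-m).$$

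## 4 Theoretical Analysis: Feasibility without Labels

**When does a classifier satisfying all the constraints exist? How much of the answer is determined by $\tau_z$, $e_z$ and the design parameters?**

All proofs are in the Appendix.

### 4.1 Feasibility

**Lemma 4.1.** *The acceptance rates of the rules admissible for $z$ form exactly the interval $[L_z,U_z]$, which is empty if $L_z>U_z$. Each is attained by the band rule of Stage II.*

**Theorem 4.2 (Feasibility of DP).** *For every distribution, the problem is feasible under DP if and only if*
$$L_z\le U_z\quad\text{and}\quad L_z-U_{z'}\le\varepsilon\qquad\text{for all } z\ne z'.$$
*In that case the two-stage procedure returns a feasible rule.*

**Corollary 4.3.** *Condition (1) is necessary for every distribution, and sufficient when $R\in\{0,1\}$.*

Condition (1) is what remains of (2) if we keep only the corners $(s,t)=(1,1)$ and $(0,0)$. The next theorem measures how much the other points can matter.

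An *instance* is a distribution and a baseline with prescribed values of all $\tau_z$ and $e_z$. We assume that the baseline meets the tolerated error and that the constant classifiers do not:
$$0<e_z\le\theta_z<\min(\tau_z,1-\tau_z). \tag{3}$$
For each group, define
$$\bar\alpha=\frac{e}{\tau+e},\qquad \bar\beta=\frac{e}{1-\tau+e},\qquad \bar\delta=\frac{1-\tau-\theta}{1-\bar\beta-\theta},$$
$$b_0=\frac{\tau-e}{1-2e},\qquad d=\frac{2(1-\tau-e)(\theta-e)}{(1-2e)(1-2\theta)},$$
$$\gamma=\begin{cases}\dfrac{1-2\theta}{1-2e}\big(\sqrt{b_0}-\sqrt d\,\big)^2&\text{if } d\le4e^2b_0,\\[2mm] (1-\theta/\bar\beta)_+&\text{otherwise,}\end{cases}$$
and
$$L^*=\max\Big\{\frac{\tau-\theta(1-\delta)-\delta(1-\bar\alpha)}{1-2\bar\alpha},\ (1-\delta)\gamma\Big\},\qquad U^*=\frac{\tau+\theta-2\bar\beta+\min(\delta,\bar\delta)(\bar\beta-\theta)_+}{1-2\bar\beta}.$$

**Theorem 4.4 (Sharp Thresholds for DP).** *Assume (3).*

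*(a) Some instance with a Bayes-optimal baseline is feasible if and only if, for all $z\ne z'$,*
$$(1-\theta_z)(1-\delta_z)+\big(e_z-\theta_z(1-\delta_z)\big)_+\le1+\varepsilon+\theta_{z'}-\tau_z+\tau_{z'}. \tag{4}$$

*(b) Every instance is feasible if and only if, for all $z\ne z'$,*
$$L_z^*-U_{z'}^*\le\varepsilon. \tag{5}$$
*The same equivalence holds among instances with a Bayes-optimal baseline. Under (5), a feasible rule needs only $(\hat Y_b,Z)$ as input.*

With $\eta=0$, condition (4) reads
$$\delta_z\ge\frac{\tau_z-\tau_{z'}-e_z-e_{z'}-\varepsilon}{1-2e_z},$$
whereas (1) has denominator $1-e_z$. So whenever the smallest budget allowed by (1) is positive, it is insufficient for *every* instance with a Bayes-optimal baseline.

EOp and EOd can also fail. If the baseline is the unique Bayes classifier and $\delta=\eta=0$, then it is the only admissible rule, whatever its disparity.

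**Theorem 4.5 (Feasibility of EOp).** *The problem is feasible under EOp if and only if, for all $z\ne z'$,*
$$L_z\le U_z\quad\text{and}\quad \frac{H_z(L_z)}{\tau_z}-\frac{H_{z'}(U_{z'})}{\tau_{z'}}\le\varepsilon.$$

For EOd, fix a group. For $a\in[0,\tau]$ and $n\in[0,1-\tau]$, define the subintervals of $[0,1]$
$$[p^-,p^+]=\{m:G(m)\le a\le H(m)\},\qquad [q^-,q^+]=\{m:m-H(m)\le n\le m-G(m)\},$$
and let $\kappa=\max\{1-\delta,\,p^-+q^-\}$. Let $\mathcal S_z$ consist of the points $(a/\tau,\,n/(1-\tau))$ for which
$$\kappa\le\min\{1,\,p^++q^+\}\quad\text{and}\quad(1-\theta)\kappa\le a+n.$$

**Theorem 4.6 (Feasibility of EOd).** *The problem is feasible under EOd if and only if every three or fewer of the sets $\mathcal S_z+[0,\varepsilon]^2$ have a common point. Checking pairs does not suffice.*

### 4.2 Feasibility without the Protected Attribute

**Theorem 4.7 (Sharp Thresholds for Blind Rules).** *Assume (3) and $\eta=0$. Every instance has a feasible blind rule if and only if $(1-\delta_z)\Delta\le\varepsilon$ for all $z$. Here $\Delta$ is, for the three fairness notions,*
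$$\Delta_{\rm DP}=\max_{z\ne z'}(\tau_z-\tau_{z'}+e_z+e_{z'}),\qquad \Delta_{\rm EOp}=\max_z\frac{e_z}{\tau_z},\qquad \Delta_{\rm EOd}=\max_z\frac{e_z}{\min(\tau_z,1-\tau_z)}.$$

The threshold is attained by abstaining uniformly at random. In the worst case, no blind rule does better.

For a given distribution, standard convex duality, as used in [3, 4], gives an exact criterion. Unlike the criteria above, it cannot be checked on a few groups at a time. Let $w_z=\mathbb P(Z=z\mid X)/\mathbb P(Z=z)$ and $r_z=\mathbb P(Y=1\mid X,Z=z)$.

**Proposition 4.8.** *A feasible blind rule exists under DP if and only if, for all vectors $\lambda,\nu\ge0$ and $\xi$ with $\sum_z\xi_z=0$,*
$$\mathbb E\max\Big\{0,\ \sum_zw_z\big(\xi_z+\nu_z+\lambda_z(\theta_z-1+r_z)\big),\ \sum_zw_z\big(\nu_z+\lambda_z(\theta_z-r_z)\big)\Big\}\ge\sum_z\nu_z(1-\delta_z)-\frac\varepsilon2\|\xi\|_1.$$
*For every $K\ge3$, there is an infeasible blind problem with $K$ groups that becomes feasible when any one group is removed.*

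### 4.3 Equal Abstention Rate

We return to rules that see $Z$. Following [1, §4.2], require also that the rates $A_y=\mathbb P_z(\text{abstain}\mid Y=y)$ differ across groups by at most $\sigma_y$.

Given $(p,A_1,A_0)\in[0,1]^3$, put $w=\tau A_1$, $m=w+(1-\tau)A_0$ and $q=1-m-p$. Let $\mathcal T_z$ be the set of triples with $m\le\delta$, $q\ge0$, $G(m)\le w\le H(m)$ and
$$p+\tau-w-2\min\{H(p),\ \tau-w-G(q)\}\le\theta(1-m).$$

**Theorem 4.9.** *DP with equal abstention rates is feasible if and only if every four or fewer of the sets $\mathcal T_z+[0,\varepsilon]\times[0,\sigma_1]\times[0,\sigma_0]$ have a common point.*

This also corrects [1, Thm. 4.5], according to which (1) and the bounds $\delta_z\le2\tau_z\sigma_1$ suffice when labels are visible. Take $\theta=\varepsilon=0$, $\tau=(0.5,0.3)$, $\delta=(0.2,0)$ and $\sigma_1=0.2$. Both conditions hold. Yet the second group must have acceptance rate $0.3$, while the first has $A_1\le0.2$ and hence acceptance rate at least $0.4$.

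## 5 Examples

**Size of the Gap.** Take $\tau=(0.6,0.3)$, $e=(0.1,0.1)$, $\eta=0$, $\varepsilon=0.05$ and a common budget $\delta$. This is a case of [1, Example 4.2(b)]. Here $L_1^*=\max\{0.7-1.06\delta,\ 0.625(1-\delta)\}$ and $U_2^*=0.2+\min(\delta,24/31)/30$.

| Requirement under DP | Smallest $\delta$ |
|---|---|
| Labels visible, condition (1) | $1/18\approx5.6\%$ |
| Some instance with a Bayes-optimal baseline | $1/16=6.25\%$ |
| Every instance | $45/79\approx57.0\%$ |
| Every instance, blind rules | $9/10=90\%$ |

**Abstention in the Less Qualified Group.** For two groups, (1) does not involve the budget of the less qualified one. Without labels, that budget can decide feasibility. Take a Bayes-optimal baseline and $\eta=\varepsilon=0$. In group 1, let $R=0.9$ with probability $0.56$ and $R=0.1$ otherwise, and let $\delta_1=0$. This forces $p_1=0.56$.

In group 2, let $R$ be uniform on $[0,1]$, so that $\tau_2<\tau_1$. A band rule does no harm there when $p^2+q^2\le(p+q)/2$. At $p=0.56$ this means $0.08\le q\le0.42$. The problem is thus feasible exactly when $\delta_2\ge0.02$, although (1) holds with no abstention.

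## 6 Conclusion

We characterized when a classifier that cannot see labels can be fair, do no harm, and respect its abstention budgets. We also found the best and worst cases consistent with the qualification and error rates. The results concern population quantities and unrestricted randomized rules; we do not treat estimation from samples. The closed-form thresholds assume (3), and the blind one also assumes $\eta=0$. The criteria for a given distribution need neither assumption.

## Appendix A: Proofs

### A.1 Notations

Within a group, write $c=1-\delta$. We call the left side of (No Harm) the *error mass*. The function $G$ is convex and $H$ is concave. Both are nondecreasing and 1-Lipschitz, and both vanish at $0$.

Let $f\in[0,1]$ have mean $m$. Since $f(R-s)\ge-(s-R)_+$ and $f(R-t)\le(R-t)_+$,
$$sm-\mathbb E(s-R)_+\le\mathbb E[fR]\le tm+\mathbb E(R-t)_+.$$
The left inequality is an equality when $f$ selects the bottom fraction $m$ and $s$ is an $m$-quantile, meaning $\mathbb P(R<s)\le m\le\mathbb P(R\le s)$. The right one is an equality when $f$ selects the top fraction $m$ and $t$ is a $(1-m)$-quantile. Therefore
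$$G(m)=\max_{s\in[0,1]}\{sm-\mathbb E(s-R)_+\},\qquad H(m)=\min_{t\in[0,1]}\{tm+\mathbb E(R-t)_+\}, \tag{6}$$
$$G(m)\le\mathbb E[fR]\le H(m). \tag{7}$$
In particular, among rules with given $(p,q)$, the band rule has the least error mass, namely
$$p-H(p)+G(q). \tag{8}$$

### A.2 Proof of Lemma 4.1

Fix $p\in[0,1]$ and let $J=[(c-p)_+,1-p]$. By (8), $p$ is attainable if and only if
$$\min_{q\in J}\{G(q)-\theta q\}+(1-\theta)p-H(p)\le0. \tag{9}$$
For $q\in J$ and $s\in[0,1]$, (6) gives
$$G(q)-\theta q\ \ge\ (s-\theta)q-\mathbb E(s-R)_+\ \ge\ (s-\theta)(1-p)-\delta(s-\theta)_+-\mathbb E(s-R)_+.$$
Let $q_0=\mathbb P(R\le\theta)$. Both inequalities become equalities with the following choices.

- If $q_0\in J$, take $q=q_0$ and $s=\theta$.
- If $q_0>1-p$, take $q=1-p$ and a $q$-quantile $s\le\theta$.
- If $q_0<c-p$, take $q=c-p$ and a $q$-quantile $s\ge\theta$.

So the minimum in (9) is attained at the point of $J$ nearest to $q_0$. It equals the maximum over $s$ of the rightmost expression above. Also, by (6),
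$$(1-\theta)p-H(p)=\max_t\{(1-\theta-t)p-\mathbb E(R-t)_+\}.$$
Adding the two maxima turns (9) into
$$\Phi(s,t)\le(s+t-1)p\qquad\text{for all } s,t\in[0,1].$$
By continuity it suffices to check the pairs with $s+t\ne1$. These say exactly that $L\le p\le U$. ∎

### A.3 Proofs of Theorem 4.2 and Corollary 4.3

A rule can be chosen separately in each group. By Lemma 4.1, feasibility therefore means that there are points $p_z\in[L_z,U_z]$ within $\varepsilon$ of one another. This implies the stated conditions. Conversely, assume them and let $p_*=\min_zU_z$. Then $\max\{L_z,p_*\}$ lies in both $[L_z,U_z]$ and $[p_*,p_*+\varepsilon]$. This proves the theorem.

The corners $(1,1)$ and $(0,0)$ in (2) give
$$L\ge(1-\theta)c-(1-\tau),\qquad U\le\tau+\theta. \tag{10}$$
Hence (1) is necessary.

Suppose $R\in\{0,1\}$, so that $H(p)=\min(p,\tau)$ and $G(q)=(q-1+\tau)_+$. Put $\ell=((1-\theta)c-1+\tau)_+\le\min(c,\tau)$ and $h=\min(1,\tau+\theta)$. By (8), the band rules $(\ell,c-\ell)$ and $(h,1-h)$ are admissible. Thus $[L,U]=[\ell,h]$, and (1) implies $L_z-U_{z'}\le\varepsilon$. ∎

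### A.4 Proof of Theorem 4.4(a)

We have $\min(R,1-R)=1-R-2(\tfrac12-R)_+$. For a Bayes-optimal baseline this gives $\mathbb E(\tfrac12-R)_+=(1-\tau-e)/2$. Since $\theta<\tfrac12$, the point $(s,t)=(\tfrac12,1)$ in (2) yields
$$L\ge(1-2\theta)c-(1-\tau-e).$$
Together with (10), we obtain
$$L\ge\ell:=\big((1-\theta)c+(e-\theta c)_+-(1-\tau)\big)_+,\qquad U\le\tau+\theta.$$
So (4) is necessary, by Theorem 4.2.

For sufficiency, let $X=R$ take the values $1,\tfrac12,0$ with probabilities $\tau-e$, $2e$, $1-\tau-e$ in each group. The baseline $1[X\ge\tfrac12]$ is Bayes-optimal and has error $e$. Here
$$G(q)=\max\{0,\ \tfrac12(q-1+\tau+e),\ q-1+\tau\}.$$
Since $\theta\ge e$, we have $\ell\le\min(c,\tau-e)$. The band rule $(\ell,c-\ell)$ therefore has no false positives. Its error mass $G(c-\ell)$ is at most $\theta c$ by the definition of $\ell$.

The band rule $(\tau+\theta,1-\tau-\theta)$ accepts every qualified individual and has error mass $\theta$. Hence $[L,U]=[\ell,\tau+\theta]$, and (4) implies feasibility. ∎

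### A.5 Proof of Theorem 4.4(b)

**Step 1: reduction to two feature values.** In any instance, replace $X$ by $\hat Y_b$. The result is again an instance, and a rule feasible for it is feasible for the original. So it suffices to consider $X=\hat Y_b$.

Each group is then described by its false positive mass $x\in[0,e]$. By (3) every such $x$ occurs, and it can be chosen independently in each group. Put
$$k=1-\tau-e,\qquad b=\tau-e+2x,\qquad \alpha=\frac xb,\qquad \beta=\frac{e-x}{1-b}.$$
The baseline accepts with probability $b$. We have $R=1-\alpha$ when it accepts and $R=\beta$ when it denies. Moreover,
$$1-2\alpha=\frac{\tau-e}{b},\qquad 1-2\beta=\frac k{1-b},\qquad e=b\alpha+(1-b)\beta. \tag{11}$$
As $x$ runs from $0$ to $e$, $\alpha$ increases from $0$ to $\bar\alpha$ and $\beta$ decreases from $\bar\beta$ to $0$. Both stay below $\tfrac12$, so these baselines are Bayes-optimal.

The baseline is admissible, so $L(x)\le b\le U(x)$. By Theorem 4.2, it remains to prove that $\sup_xL(x)=L^*$ and $\inf_xU(x)=U^*$.

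**Step 2: the lower endpoint.** We claim that $L(x)=\max\{A,cB\}$, where
$$A=\frac{\tau-\theta c-\delta(1-\alpha)}{1-2\alpha},\qquad B=\begin{cases}\dfrac{\beta-\theta}{\beta-\alpha}&\text{if }\beta>\theta,\\[1mm] 0&\text{otherwise.}\end{cases}$$
Note that $\beta>\theta$ implies $\beta>e>\alpha$.

Let $\ell=\max\{A,cB\}$. Use the point $(1-\alpha,1-\alpha)$ in (2), and also the point $(\beta,1-\alpha)$ when $\beta>\theta$. These give $L(x)\ge\ell$. Following the baseline with probability $c$ and abstaining otherwise is admissible, so $\ell\le L(x)\le cb$.

Here $G(q)=\max\{\tau-(1-q)(1-\alpha),\ \beta q\}$. The band rule $(\ell,c-\ell)$ therefore has error mass
$$\max\{\tau-\delta(1-\alpha)-(1-2\alpha)\ell,\ \ \alpha\ell+\beta(c-\ell)\}.$$
The first term is at most $\theta c$ because $\ell\ge A$. If $\beta>\theta$, so is the second, because $\ell\ge cB$. If $\beta\le\theta$, view the second term as an affine function of $\ell\in[0,cb]$. Its endpoint values are $\beta c$ and $ec$, both at most $\theta c$. The rule is thus admissible, which proves the claim.

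**Step 3: maximizing the lower endpoint.** Write
$$A=\frac{\tau-\theta c-\delta/2}{1-2\alpha}-\frac\delta2.$$
Either $A\le0$ for all $\alpha$, or $A$ increases with $\alpha$. In both cases $\max(A,0)$ is largest at $\alpha=\bar\alpha$.

For $B$, put $y=b_0-b$. Its largest value is $2eb_0$, attained at $x=0$. Every $y\in[0,2eb_0]$ occurs, because $b_0\le\tau+e$. From (11) and $1-b_0=k/(1-2e)$, we get
$$b(\beta-\alpha)=\beta-e=\frac{(1-2e)y}{2(1-b)},\qquad \beta-\theta=\frac{(1-2\theta)(y-d)}{2(1-b)}.$$
So $B=0$ for $y\le d$, while for $y>d$
$$B=\frac{1-2\theta}{1-2e}\Big(b_0+d-y-\frac{b_0d}y\Big).$$
This expression increases up to $y=\sqrt{b_0d}$ and decreases afterwards.

- If $d\le4e^2b_0$, that point lies in $[d,2eb_0]$, and the supremum of the bracket is $(\sqrt{b_0}-\sqrt d)^2$. When $d=0$, it is approached as $y\downarrow0$.
- Otherwise $B$ is largest at $x=0$, where it equals $(1-\theta/\bar\beta)_+$.

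Thus $\sup_xB=\gamma\ge0$, and $\sup_xL(x)=L^*$.

**Step 4: minimizing the upper endpoint.** For $p\ge b$, the error mass (8) equals $p-\tau+\beta(1-p+q)$, which is nondecreasing in $\beta$.

Take an admissible band rule $(p,q)$ for $x=0$ with $p=U(0)$, and consider any other $x$. If $p\le b(x)$, then $p\le U(x)$. Otherwise the band rule $(p,q)$ is admissible for $x$ too, since $\beta\le\bar\beta$. Hence $\inf_xU(x)=U(0)$.

At $x=0$, let $m=1-p-q$ be the abstention rate. For $p\ge\tau-e$, (No Harm) reads
$$p\le F(m):=\frac{\tau+\theta-2\bar\beta+m(\bar\beta-\theta)}{1-2\bar\beta}.$$
Condition (3) gives $\tau-e\le F(0)<1$. Therefore
$$U(0)=\max_{0\le m\le\delta}\min\{F(m),1-m\}.$$
If $\bar\beta\le\theta$, the maximum is at $m=0$. Otherwise $F$ increases and meets $1-m$ at $m=\bar\delta$, so the maximum is $F(\min(\delta,\bar\delta))$. In both cases $U(0)=U^*$. ∎

### A.6 Proof of Theorem 4.5

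Consider an admissible rule with rates $(p,q)$ and true positive mass $a$. By (7), $a\le H(p)$, so $H(\tilde p)=a$ for some $\tilde p\le p$. The band rule $(\tilde p,\,q+p-\tilde p)$ has the same coverage. Since $G$ is 1-Lipschitz, its error mass satisfies
$$\tilde p-a+G(q+p-\tilde p)\le p-a+G(q).$$
By (7), the right side is at most the original error mass. Hence $\tilde p\in[L,U]$.

Conversely, every $p\in[L,U]$ is attained by an admissible band rule, whose true positive mass is $H(p)$. When $L\le U$, the attainable true positive rates therefore form the interval $[H(L)/\tau,H(U)/\tau]$. Conclude as in A.3. ∎

### A.7 Proof of Theorem 4.6

Consider the rules with true positive mass $a$ and true negative mass $n$. We claim that their coverages form the interval
$$[\,p^-+q^-,\ \min\{1,p^++q^+\}\,].$$
By (7), every such coverage lies in it. These rules form a convex set, so it suffices to attain both endpoints when the interval is nonempty.

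By continuity, $H(p^-)=G(p^+)=a$ and $q^--G(q^-)=q^+-H(q^+)=n$. The band rule $(p^-,q^-)$ attains the left endpoint. If $p^++q^+\le1$, accepting the bottom $p^+$ and denying the top $q^+$ attains the right endpoint.

Suppose $p^++q^+>1$. The top $p^-$ and bottom $q^-$ are disjoint, while the bottom $p^+$ and top $q^+$ cover the group. Counting unqualified mass gives
$$p^--a+n\le1-\tau\le p^+-a+n.$$
Thus $m=a+1-\tau-n$ lies in $[p^-,p^+]$. Some mixture of accepting the top $m$ and accepting the bottom $m$ then has true positive mass $a$. Denying everyone else gives true negative mass $n$ and coverage 1. This proves the claim.

(No Harm) says that $(1-\theta)$ times the coverage is at most $a+n$. So $\mathcal S_z$ is exactly the set of rate pairs of admissible rules. It is convex, being a linear image of a convex set.

One can choose a point of each $\mathcal S_z$ with all coordinates pairwise within $\varepsilon$ exactly when the sets $\mathcal S_z+[0,\varepsilon]^2$ share a point. For the forward direction, take the coordinatewise maximum. Helly's theorem states that finitely many convex sets in $\mathbb R^j$ share a point if every $j+1$ or fewer do. This gives the criterion.

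To see that pairs do not suffice, take $\delta=\varepsilon=0$. Let groups 1 and 2 be noiseless, with $\tau=0.9$ and $\tau=0.1$, and with $\theta=0.2$. Their regions in $[0,1]^2$ are $0.9t_1+0.1t_0\ge0.8$ and $0.1t_1+0.9t_0\ge0.8$. Both contain $(1,1)$.

In group 3, let $R$ be uniform on $\{\tfrac14,\tfrac34\}$ and let $\theta=\tfrac13$. Accepting all high scores and a third of the low scores gives $(\tfrac56,\tfrac12)\in\mathcal S_1\cap\mathcal S_3$. Symmetrically, $(\tfrac12,\tfrac56)\in\mathcal S_2\cap\mathcal S_3$. However, $t_1+t_0\ge1.6$ on $\mathcal S_1\cap\mathcal S_2$, while $t_1+t_0\le1.5$ on $\mathcal S_3$. ∎

### A.8 Proof of Theorem 4.7

**Sufficiency.** The baseline has acceptance rate in $[\tau-e,\tau+e]$, true positive rate in $[1-e/\tau,1]$, and true negative rate in $[1-e/(1-\tau),1]$. Its disparity is therefore at most $\Delta$. Follow it with probability $\max_z(1-\delta_z)$ and abstain otherwise. This rule is admissible, and it multiplies the disparity by that probability.

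**Necessity.** Let $X=\hat Y_b$ and pick $z\ne z'$. Make all errors in $z$ false positives and all errors in $z'$ false negatives. Split the errors of other groups arbitrarily. A blind rule consists of probabilities $(u_i,v_i)$ used when $X=i$.

With the parameters of $z$ and $k=1-\tau-e$, (No Harm) for $z$ reads
$$ek\,(v_0-u_1)\ \ge\ \big(\tau-e(\tau+e)\big)v_1+(1-e)k\,u_0.$$
With the parameters of $z'$ and $b=\tau-e$, (No Harm) for $z'$ reads
$$eb\,(u_1-v_0)\ \ge\ (1-e)b\,v_1+\big(1-\tau-e(1-b)\big)u_0.$$
All displayed coefficients are positive by (3). Hence $u_1=v_0$ and $u_0=v_1=0$.

The rule must therefore follow the baseline with probability $u_1$ and abstain otherwise. Its coverage in every group is $u_1$, so $u_1\ge1-\delta_j$ for every group $j$.

Between $z$ and $z'$, the baseline's gaps in the three rates are $\tau_z-\tau_{z'}+e_z+e_{z'}$, $e_{z'}/\tau_{z'}$ and $e_z/(1-\tau_z)$. Choose the pair for which the relevant gap is $\Delta$. Feasibility then forces $u_1\Delta\le\varepsilon$. ∎

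### A.9 Proof of Proposition 4.8

Map each blind rule to its vector of acceptance rates, coverages and no-harm slacks. The image is convex. It is also compact, because the rules form a weak-* compact subset of $L^\infty$ and the map is weak-* continuous. Feasibility means that the image meets the closed convex set
$$\{p:\max_zp_z-\min_zp_z\le\varepsilon\}\times\prod_z[1-\delta_z,\infty)\times\prod_z[0,\infty).$$
A linear functional $(\xi,\nu,\lambda)$ is bounded below on this set exactly when $\nu,\lambda\ge0$ and $\sum_z\xi_z=0$. Its infimum is then the right side of the stated inequality. Its maximum over the image is the left side, by pointwise maximization over $(u,v)$. The strict separation theorem gives the equivalence.

For the last assertion, let $\delta=\eta=\varepsilon=0$. In group $j<K$, let $(X,Y)=(0,1)$ with probability $1/(K-1)$, and $(X,Y)=(j,0)$ otherwise. In group $K$, let $X$ be uniform on $\{1,\dots,K-1\}$ and let $Y$ be an independent fair coin. The baseline accepts only $X=0$.

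Each group $j<K$ has $\theta_j=0$, which forces the rule to accept $0$ and deny $j$. Thus $p_j=1/(K-1)$ while $p_K=0$, and the problem is infeasible. If group $K$ is removed, the baseline is feasible. If a group $j<K$ is removed, accepting exactly $\{0,j\}$ and denying the rest is feasible. ∎

### A.10 Proof of Theorem 4.9

Fix masses $m_1+m_2+m_3=1$ for the three decisions. We claim that their qualified masses can be $(a_1,a_2,a_3)$ exactly when $\sum_ja_j=\tau$ and $G(m_j)\le a_j\le H(m_j)$ for each $j$. This is a case of Blackwell's theorem for two hypotheses [14], and we prove it directly.

Necessity is (7). For sufficiency, take any weights $\lambda_j$, relabeled so that $\lambda_1\ge\lambda_2\ge\lambda_3$. Then
$$\sum_j\lambda_ja_j\le\lambda_2\tau+(\lambda_1-\lambda_2)H(m_1)-(\lambda_2-\lambda_3)G(m_3).$$
The right side is attained by giving decision 1 to the top fraction $m_1$ and decision 3 to the bottom fraction $m_3$. So no hyperplane separates $(a_j)$ from the convex hull of the vectors of the six such rules. A mixture of these rules attains it.

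Now let the accepted, denied and abstained masses be $p,q,m$. Let the abstained qualified mass be $w\in[G(m),H(m)]$. By the claim, the true positive mass $a$ ranges over
$$\max\{G(p),\ \tau-w-H(q)\}\le a\le\min\{H(p),\ \tau-w-G(q)\}.$$
This range is nonempty, because $G\le H$ and
$$G(p)+G(q)\le G(p+q)\le\tau-w\le H(p+q)\le H(p)+H(q).$$
The error mass is $p+\tau-w-2a$, which is least at the upper endpoint. Hence $\mathcal T_z$ is exactly the set of triples $(p,A_1,A_0)$ of admissible rules, and it is convex. Conclude as in A.7, using Helly's theorem in $\mathbb R^3$. ∎
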